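\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amssymb,bm,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\X}{\bm X}
\newcommand{\K}{\bm K}
\newcommand{\Smat}{\bm S}
\newcommand{\A}{\bm A}
\newcommand{\Id}{\bm I}
\newcommand{\e}{\bm e}
\newcommand{\kvec}{\bm k}
\newcommand{\tv}{\tilde{\bm v}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\eop}{\hfill$\square$\par}

\title{A Short Proof of the Local Gradient Formula\\
for Voltage Control via Symmetric Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuning local Volt/VAR gains for a feeder-wide objective appears to require
feeder-wide information. Dong and Cui showed that it does not, for a
linearized feeder with constant active power and a quadratic cost weighted
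by the inverse reactance matrix: the derivative of the voltage cost in a
bus's gain is a self-convolution of that bus's voltage deviations. We give a
shorter proof of their theorem in its full generality. Each stage cost is an
alternating product of two symmetric matrices, and one application of the
product rule yields the convolution. No trajectory sensitivity, auxiliary
lemma, or induction is needed. For bounded disturbances and their admissible
gain set, we also give brief proofs of their voltage and gain increment
bounds, the latter without a restriction on the step sizes.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Inverters can correct voltage deviations on a distribution feeder quickly by
changing their reactive power. In local Volt/VAR control, each inverter
reacts only to the voltage at its own bus. The stability of such rules is
well understood~\cite{farivar,zhang,zhu}. Choosing good gains is harder,
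since the gain at one bus affects the voltages at the others. Learning
methods have been proposed for this task, with both
centralized~\cite{gupta} and decentralized~\cite{cui} training.

Recently, Dong and Cui~\cite{dc} found that, for the linearized model and a
natural quadratic objective, every bus can compute its own component of the
exact gradient from its own measurements. Their proof, the only one we know
of, has four stages. It applies the chain rule to the cost and derives a
formula for the sensitivity of the trajectory to a gain. It then shows by
induction that all powers of the transition matrix are self-adjoint in a
weighted inner product. Finally, it moves these powers across the inner
product and recombines them into later voltage samples.

Related uses of symmetry are classical. The adjoint network method expresses
a sensitivity through a forward and an adjoint response~\cite{director}, and
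a reciprocal linear system can generate both responses itself;
see~\cite{bosch} for a recent account. Obtaining a moment of order $2t$ of a
symmetric matrix from an iterate of order $t$ is a standard device in
spectral computation~\cite{weisse}. Factorization into two symmetric
matrices is also an old tool~\cite{taussky}. We borrow the last two ideas,
but use no result from these works.

This paper proves the main theorem of~\cite{dc} by simplifying the cost
before differentiating it. Once the transition matrix is factored into two
symmetric matrices, the weight in the cost cancels, and the two factors
alternate in what remains. Cutting this product at any factor that contains
the gains leaves a voltage sample on each side, and the product rule is the
sum over these cuts. The theorem, the algorithm, and the discovery that
symmetry is responsible belong to~\cite{dc}; our contribution is the shorter
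argument. We also treat the two supporting theorems of~\cite{dc}, which
assume bounded disturbances and admissible gains. For the gain increment
bound, a one-step contraction replaces their smoothness and descent analysis
and removes the step size condition.

\textbf{Notation.}
Bold symbols are vectors or matrices, $\e_i$ is the $i$-th coordinate
vector, and $\tilde v_{t,i}=\e_i^\top\tv_t$. We write $\|\cdot\|$ for the
Euclidean norm and its induced matrix norm.

\section{Network Model and Controller}
\label{sec:model}

This section recalls the setting of~\cite{dc}.

\subsection{Model}

A radial feeder has a slack bus and $N$ further buses. The LinDistFlow
model~\cite{zhu} relates their voltages $\bm v_t$ to the active and reactive
injections $\bm p_t,\bm q_t\in\R^N$ by
\begin{equation}
\label{eq:model}
\bm v_t=v^{\rm slack}\bm 1+\bm R\bm p_t+\X\bm q_t ,
\end{equation}
where $\bm R$ and $\X$ are symmetric positive definite. The deviation from a
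fixed reference profile is $\tv_t:=\bm v_t-\bm v^{\rm ref}$.

\subsection{Local Feedback Controller}

Bus $i$ has a gain $k_i$, and the reactive injections obey
\begin{equation}
\label{eq:controller}
\bm q_{t+1}=\bm q_t-\K\tv_t,\qquad \K:=\Diag(k_1,\ldots,k_N).
\end{equation}
While $\bm p_t$ and the gains are constant, subtracting consecutive
instances of~\eqref{eq:model} gives
\begin{equation}
\label{eq:dynamics}
\tv_{t+1}=\A(\K)\tv_t,\qquad \A(\K):=\Id-\X\K .
\end{equation}

\subsection{System Level Objective}

Given a horizon $T\ge1$ and weights $\lambda_i>0$, the gain vector
$\kvec=(k_1,\ldots,k_N)^\top$ is assessed by
\begin{equation}
\label{eq:objective}
J(\kvec):=\sum_{t=1}^{T}\tv_t^\top\X^{-1}\tv_t
+\frac12\sum_{i=1}^N\lambda_ik_i^2 .
\end{equation}
Here $\tv_t$ follows~\eqref{eq:dynamics}, and $\tv_0$ is held fixed as
$\kvec$ varies. Gains are chosen from a compact box
$\calD:=\prod_{i}[k_i^{\min},k_i^{\max}]$.

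Section~\ref{sec:update} states the gradient formula and the update built on
it. Section~\ref{sec:analysis} proves the formula and then turns to
disturbances.

\section{Decentralized Gain Update}
\label{sec:update}

\subsection{Local Gradient Formula}

The following is~\cite[Theorem~1]{dc}. We state it with only the properties
of $\X$ that the proof uses.

\begin{theorem}
\label{thm:gradient}
Let $\X$ be symmetric and invertible, let $\kvec,\tv_0\in\R^N$ be arbitrary,
and let $\tv_t$ follow~\eqref{eq:dynamics}. Then, for every bus $i$,
\begin{equation}
\label{eq:gradient}
\frac{\partial J(\kvec)}{\partial k_i}
=-2\sum_{t=1}^{T}\sum_{s=0}^{t-1}\tilde v_{s,i}\,\tilde v_{2t-1-s,i}
+\lambda_ik_i .
\end{equation}
\end{theorem}

Bus $i$ can thus evaluate its derivative from $k_i$, $\lambda_i$, and its
first $2T$ samples.

\subsection{Algorithm}

The algorithm of~\cite{dc} starts from $\kvec^{(0)}\in\calD$, with step
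sizes $\alpha_i>0$. In round $m=0,1,\ldots$, bus $i$
runs~\eqref{eq:controller} with gain $k_i^{(m)}$ and records
$\tilde v^{(m)}_{0,i},\ldots,\tilde v^{(m)}_{2T-1,i}$. It then computes
\begin{align}
c_i^{(m)}&:=2\sum_{t=1}^{T}\sum_{s=0}^{t-1}
\tilde v^{(m)}_{s,i}\,\tilde v^{(m)}_{2t-1-s,i},
\label{eq:convolution}\\
k_i^{(m+1)}&:=\Pi_i\bigl((1-\alpha_i\lambda_i)k_i^{(m)}
+\alpha_ic_i^{(m)}\bigr),
\label{eq:update}
\end{align}
where $\Pi_i$ is the projection onto $[k_i^{\min},k_i^{\max}]$. Consecutive
rounds share a sample: $\tv_0^{(m+1)}=\tv_{2T-1}^{(m)}$.

\section{Optimization Analysis}
\label{sec:analysis}

\subsection{Derivation of the Gradient}

\noindent\textit{Proof of Theorem~\ref{thm:gradient}.}
Put $\Smat:=\X^{-1}-\K$, so that $\A(\K)=\X\Smat$. Since $\X$ and $\Smat$
are symmetric,
\begin{equation}
\label{eq:samples}
\tv_s=(\X\Smat)^s\tv_0,\qquad \tv_s^\top=\tv_0^\top(\Smat\X)^s .
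\end{equation}
Fix $t\ge1$. The middle of $(\Smat\X)^t\X^{-1}(\X\Smat)^t$ is
$\X\X^{-1}\X=\X$, so
\begin{equation}
\label{eq:product}
\tv_t^\top\X^{-1}\tv_t
=\tv_0^\top\underbrace{\Smat\X\Smat\cdots\X\Smat}_{2t\text{ factors }\Smat}
\,\tv_0 .
\end{equation}
Only the factors $\Smat$ depend on $k_i$, and each has derivative
$-\e_i\e_i^\top$. By the product rule and~\eqref{eq:samples}, the derivative
of~\eqref{eq:product} in $k_i$ is
\begin{multline*}
-\sum_{s=0}^{2t-1}\bigl[\tv_0^\top(\Smat\X)^s\e_i\bigr]
\bigl[\e_i^\top(\X\Smat)^{2t-1-s}\tv_0\bigr]\\
=-\sum_{s=0}^{2t-1}\tilde v_{s,i}\,\tilde v_{2t-1-s,i}.
\end{multline*}
The terms indexed by $s$ and $2t-1-s$ are equal, so the sum is twice its
first half. Summing over $t$ and adding the derivative $\lambda_ik_i$ of the
penalty gives~\eqref{eq:gradient}.\eop

\smallskip
Every feature of the formula can be read from~\eqref{eq:product}. There are
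$2T$ samples because the last stage cost contains $2T$ factors $\Smat$. The
time indices add up to $2t-1$ because one of the $2t$ factors is
differentiated. Only bus $i$ appears because $k_i$ occupies a single
diagonal entry of $\Smat$. The weight $\X^{-1}$ is also explained: another
weight $\bm Q$ would put $\X\bm Q\X$ in the middle and break the
alternation.

\subsection{Projected Gradient Descent}

By Theorem~\ref{thm:gradient}, if active power is constant during round $m$,
then~\eqref{eq:update} is an exact projected gradient step on $J$ with
initial deviation $\tv_0^{(m)}$. If active power varies, the dynamics become
\begin{equation}
\label{eq:disturbed}
\tv^{(m)}_{t+1}=\A(\K^{(m)})\tv^{(m)}_t+\bm w^{(m)}_t,
\end{equation}
where $\bm w_t^{(m)}:=\bm R(\bm p^{(m)}_{t+1}-\bm p^{(m)}_t)$. For this case
we take $\X\succ0$, as in the feeder model, and adopt the first two
assumptions of~\cite{dc}.

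\begin{assumption}
\label{ass:disturbance}
For some $r_p\ge0$, we have $\|\bm w_t^{(m)}\|\le r_p$ whenever $m\ge0$ and
$0\le t\le2T-2$.
\end{assumption}

\begin{assumption}
\label{ass:gains}
Every $\kvec\in\calD$ has $\bm0\prec\K\prec2\X^{-1}$.
\end{assumption}

Let $\kappa:=\lambda_{\max}(\X)/\lambda_{\min}(\X)$ be the condition number
of $\X$, and let $V_m:=\max_{0\le t\le2T-1}\|\tv_t^{(m)}\|$. The voltage
bound of~\cite[Theorem~2]{dc} reads as follows.

\begin{theorem}
\label{thm:voltage}
Under Assumptions~\ref{ass:disturbance} and~\ref{ass:gains}, there is
$\rho\in(0,1)$, depending only on $\X$ and $\calD$, such that for $m\ge0$,
$0\le t\le2T-1$, and $n:=(2T-1)m+t$,
\begin{equation}
\label{eq:voltage}
\|\tv_t^{(m)}\|\le\sqrt\kappa
\Bigl(\rho^n\|\tv_0^{(0)}\|+\frac{1-\rho^n}{1-\rho}\,r_p\Bigr).
\end{equation}
In particular, $\limsup_{m\to\infty}V_m\le\sqrt\kappa\,r_p/(1-\rho)$.
\end{theorem}

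The proof is in Appendix~A. To state the result on the gains, set
$\bar\alpha:=\max_i\alpha_i$ and
\[
\theta:=\max\{0,\,1-\min_i\alpha_i\lambda_i\}<1,\quad
C:=\frac{T(T+1)\kappa\bar\alpha}{(1-\theta)(1-\rho)^2}.
\]

\begin{theorem}
\label{thm:gains}
Under Assumptions~\ref{ass:disturbance} and~\ref{ass:gains}, and for any
positive step sizes,
\begin{equation}
\label{eq:gainlimit}
\limsup_{m\to\infty}\|\kvec^{(m)}-\kvec^{\min}\|\le Cr_p^2 ,
\end{equation}
where $\kvec^{\min}:=(k_1^{\min},\ldots,k_N^{\min})^\top$. Consequently,
\begin{equation}
\label{eq:increments}
\limsup_{M\to\infty}\frac1M\sum_{m=0}^{M-1}
\|\kvec^{(m+1)}-\kvec^{(m)}\|^2\le4C^2r_p^4 ,
\end{equation}
and $\|\kvec^{(m+1)}-\kvec^{(m)}\|\to0$ when $r_p=0$.
\end{theorem}

The proof is in Appendix~B. This implies~\cite[Theorem~3]{dc}, which assumes
an upper bound on the step sizes and has
$C_{\bm\alpha,1}r_p^2+C_{\bm\alpha,2}r_p^4$ on the right
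of~\eqref{eq:increments}: take $C_{\bm\alpha,2}=4C^2$ and any
$C_{\bm\alpha,1}>0$. Without disturbances, the gains converge to
$\kvec^{\min}$, because the voltage deviations die out and only the penalty
continues to drive the update.

\section{Example}
\label{sec:example}

Formula~\eqref{eq:gradient} can be checked by hand on a path with two
nonslack buses and unit reactances. Take
\[
\X=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad
\tv_0=\begin{pmatrix}1\\1\end{pmatrix},\qquad T=1 .
\]
Then $\tv_1=(1-k_1-k_2,\;1-k_1-2k_2)^\top$, and
\[
\tv_1^\top\X^{-1}\tv_1=(1-k_1-k_2)^2+k_2^2 .
\]
The two partial derivatives are $-2(1-k_1-k_2)$ and $-2(1-k_1-2k_2)$. These
equal $-2\tilde v_{0,i}\tilde v_{1,i}$ for $i=1,2$. For simulations on a
realistic feeder, see~\cite[Section~V]{dc}.

\section{Conclusion}
\label{sec:conclusion}

For the disturbance-free linearized feeder, the local gradient formula of
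Dong and Cui is the product rule applied to the alternating
product~\eqref{eq:product}. Under bounded disturbances and admissible gains,
their voltage and gain increment bounds each follow from a one-step
contraction. Nonlinear power flow and other voltage weights lie outside
these arguments.

\appendix

\subsection{Proof of Theorem~\ref{thm:voltage}}

We use the same contraction as~\cite{dc}, but count time across all rounds
with a single index. For $\kvec\in\calD$, the matrix
\[
\X^{-1/2}\A(\K)\X^{1/2}=\Id-\X^{1/2}\K\X^{1/2}
\]
is symmetric, and Assumption~\ref{ass:gains} places its eigenvalues in
$(-1,1)$. Its norm is continuous in $\kvec$, so it is at most some
$\rho\in(0,1)$ throughout the compact set $\calD$.

For $n=(2T-1)m+t$, put $y_n:=\|\X^{-1/2}\tv_t^{(m)}\|$. This is well defined
because consecutive rounds share their boundary sample. Every $\kvec^{(m)}$
lies in $\calD$, so~\eqref{eq:disturbed} gives
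\[
y_{n+1}\le\rho\,y_n+r_p/\sqrt{\lambda_{\min}(\X)}\qquad(n\ge0).
\]
Iterate from $y_0\le\|\tv_0^{(0)}\|/\sqrt{\lambda_{\min}(\X)}$ and use
$\|\tv_t^{(m)}\|\le\sqrt{\lambda_{\max}(\X)}\,y_n$ to
obtain~\eqref{eq:voltage}. Letting $m\to\infty$ gives the bound on
$V_m$.\eop

\subsection{Proof of Theorem~\ref{thm:gains}}

Let $\bm u^{(m)}:=\kvec^{(m)}-\kvec^{\min}$, which has nonnegative entries.
Assumption~\ref{ass:gains} gives $k_i^{(m)}\ge k_i^{\min}>0$. Since
$1-\alpha_i\lambda_i\le\theta<1$,
\[
(1-\alpha_i\lambda_i)k_i^{(m)}\le\theta k_i^{(m)}
\le k_i^{\min}+\theta u_i^{(m)} .
\]
As $\Pi_i(x)\le\max\{x,k_i^{\min}\}$, the update~\eqref{eq:update} satisfies
\[
0\le u_i^{(m+1)}\le\theta u_i^{(m)}+\bar\alpha|c_i^{(m)}| .
\]
By~\eqref{eq:convolution}, $\bm c^{(m)}$ is twice a sum of $T(T+1)/2$
entrywise products of two voltage samples, and each product has norm at most
$V_m^2$. Hence
\[
\|\bm u^{(m+1)}\|\le\theta\|\bm u^{(m)}\|+\bar\alpha T(T+1)V_m^2 .
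\]
The number $\ell:=\limsup_m\|\bm u^{(m)}\|$ is finite because $\calD$ is
bounded. Taking upper limits and using Theorem~\ref{thm:voltage} gives
$\ell\le\theta\ell+(1-\theta)Cr_p^2$, which is~\eqref{eq:gainlimit}. The
triangle inequality now yields
\[
\limsup_{m\to\infty}\|\kvec^{(m+1)}-\kvec^{(m)}\|\le2Cr_p^2 .
\]
Squaring and averaging gives~\eqref{eq:increments}, and setting $r_p=0$
gives the last assertion.\eop

\end{document}
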